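# A Short Proof of the Covering Bound for Diverse Voting Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhou bounded the covering number of voting ensembles of prescribed diversity by adapting a mistake-bound analysis from online learning. We give a short, self-contained proof. In any compact convex set of voting weights, the point of maximum entropy approximates everything outside $2m$ convex slices, where $m$ is the sample size. The entropy is smaller on each slice, so an induction finishes the argument. The proof needs no sampling, concentration inequality, update rule or discretization. It also lowers the leading constant from 36 to 2 and removes the diversity assumption. As in the original proof, the classifiers come from a fixed pool. The printed statement leaves this condition implicit, and we show that it is false if the classifiers are unrestricted.

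**Key words:** covering number, voting, diversity, maximum entropy

## 1 Introduction

The generalization error of a voting ensemble can be controlled by its empirical margins and by the covering number of the space of votes. In their study of ensemble pruning, Li, Yu and Zhou [10] asked how this covering number depends on the diversity of the individual classifiers. For a space $\mathcal F$ of votes of $n$ classifiers with diversity at least $q$, their main result (Theorem 1 of [10]) is

$$
\log_2\mathcal N_\infty(\mathcal F,\epsilon,m)\le\frac{36(1+\ln n)}{\epsilon^2}\log_2\Big(2m\Big\lceil \tfrac{4}{\epsilon}\sqrt{1/n+(1-1/n)(1-q)}+2\Big\rceil+1\Big). \tag{1}
$$

Their proof is a sketch whose central step is imported from Zhang [18].

In this paper, we prove from first principles that every space $\mathcal F$ of weighted votes of $n$ given classifiers satisfies

$$
\log_2\mathcal N_\infty(\mathcal F,\epsilon,m)\le\frac{2\ln n}{\epsilon^2}\log_2(2m+1). \tag{2}
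$$

This implies (1) for all values of the parameters. Earlier proofs start from a target vote and build an approximation to it, by random sampling or by repeated updates. We instead divide the set of weights itself into convex pieces. The only estimate required comes from one use of the Cauchy–Schwarz inequality.

Section 2 reviews earlier proofs and the sources of our ingredients. Section 3 contains the proof and compares it with the alternatives. Section 4 treats ensembles selected from a larger pool and shows why the pool must be restricted. Section 5 concludes.

## 2 Related Work

The standard routes to a bound of the form (1) fall into two groups.

The first group uses *mistake bounds*. Zhang [18] discretizes the function values, turns approximation into a linear separation problem, applies the convergence analysis of Grove et al. [5], and counts the possible outputs of the learner. Li et al. [10] follow this route. The multiplicative weights method of Hardt and Rothblum [7] (see also Gupta et al. [6]) similarly approximates any weighted average after $O(\epsilon^{-2}\ln n)$ corrections. Counting the sequences of corrections then gives a cover.

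The second group uses *random sampling*, an idea due to Maurey [14]. One draws $O(\epsilon^{-2}\ln(2m))$ classifiers according to the voting weights, and applies Hoeffding's inequality [8] and a union bound. Versions of this argument appear in Althöfer [1], Lipton and Young [11], Schapire et al. [16] and Blum et al. [3]. It yields (2) up to a constant factor, and it is the simplest earlier route to (1) that we know. Reis and Rothvoss [15] sharpened the dependence on $m$ in such sparse approximations by the deeper methods of discrepancy theory.

Our ingredients also have a history. Lemma 1 below is the classical strong concavity of entropy. It follows from Pinsker's inequality and Csiszár's projection inequality [4], and the Cauchy–Schwarz computation by which we prove it is standard (see, e.g., [13]). Maximizing entropy under accumulated linear constraints was used by Long and Wu [12] to bound mistakes, and by Warmuth et al. [17] to bound the number of boosting rounds. These two works, together with Zhang's idea of counting corrections, are the closest to ours. Repeated slicing of a convex set is also familiar from the dentability and Szlenk indices of Banach spaces [9]. Our contribution is to turn the maximum entropy idea into a direct induction on covering numbers.

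## 3 Entropy and Hypothesis Space Complexity of Voting

In this section, we fix the setting, prove (2), and deduce (1).

### 3.1 Basics and the Diversity Bound

Let $h_1,\dots,h_n:\mathcal X\to\{-1,+1\}$ be given classifiers, which we call the *pool*. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. The *vote* and the *entropy* of $\boldsymbol w\in\Delta_n$ are

$$
f_{\boldsymbol w}(\boldsymbol x)=\sum_{i=1}^n w_ih_i(\boldsymbol x)
\qquad\text{and}\qquad
E(\boldsymbol w)=-\sum_{i=1}^n w_i\ln w_i ,
$$

where $0\ln0=0$. The entropy is continuous and takes values in $[0,\ln n]$. For a nonempty compact set $K\subseteq\Delta_n$, write

$$
\mathcal F_K=\{f_{\boldsymbol w}:\boldsymbol w\in K\}
\qquad\text{and}\qquad
D(K)=\max_K E-\min_K E .
$$

**Definition 1.** *Let $S=(\boldsymbol x_1,\dots,\boldsymbol x_m)$ be a sample and let $\epsilon>0$. A vector $\boldsymbol u\in\mathbb R^m$ covers a function $f$ if $|f(\boldsymbol x_j)-u_j|\le\epsilon$ for all $j$. The least number of vectors needed to cover all members of $\mathcal F$, maximized over samples of size $m$, is denoted by $\mathcal N_\infty(\mathcal F,\epsilon,m)$.*

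In [10], the diversity $\mathtt{div}(H)$ of an ensemble $H$ on $S$ is one minus the average of $\frac1m\sum_j h(\boldsymbol x_j)h'(\boldsymbol x_j)$ over pairs of distinct $h,h'\in H$. Bound (1) is stated for uniform votes of ensembles with $\mathtt{div}(H)\ge q$ on every sample of size $m$.

That statement does not say where the classifiers come from. Its proof treats them as fixed, since it counts only one output vector $(h_1(\boldsymbol x_j),\dots,h_n(\boldsymbol x_j))$ for each sample point. We adopt the same convention and allow *all* weights on the pool. This includes the full ensemble, every pruned ensemble and every ensemble with repeated members, whatever their diversity. Section 4 deals with the reading in which $n$ is the size of the ensemble and the pool is larger.

### 3.2 Theoretical Results

We first show that entropy falls quadratically as one moves away from its maximizer.

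**Lemma 1.** *If $\boldsymbol p$ maximizes $E$ on a convex set $K\subseteq\Delta_n$, then every $\boldsymbol w\in K$ satisfies*

$$
E(\boldsymbol w)\le E(\boldsymbol p)-\tfrac12\|\boldsymbol w-\boldsymbol p\|_1^2 .
$$

*Proof.* Put $\boldsymbol v=\boldsymbol w-\boldsymbol p$ and $\varphi(t)=E(\boldsymbol p+t\boldsymbol v)$ for $t\in[0,1]$. Discard the indices with $p_i=w_i=0$. For $0<t<1$, the numbers $p_i+tv_i$ are positive and sum to one, so the Cauchy–Schwarz inequality gives

$$
-\varphi''(t)=\sum_i\frac{v_i^2}{p_i+tv_i}\ge\Big(\sum_i|v_i|\Big)^2=\|\boldsymbol v\|_1^2 .
$$

Thus $\varphi$ is concave. Its maximum is at $0$, so $\lim_{t\downarrow0}\varphi'(t)\le0$. Integrating twice gives $\varphi(1)\le\varphi(0)-\frac12\|\boldsymbol v\|_1^2$. □

**Theorem 1.** *For every nonempty compact convex set $K\subseteq\Delta_n$, every $m\ge1$ and every $\epsilon>0$,*

$$
\mathcal N_\infty(\mathcal F_K,\epsilon,m)\le(2m+1)^{\lfloor 2D(K)/\epsilon^2\rfloor}. \tag{3}
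$$

*In particular, every space $\mathcal F$ of votes of $h_1,\dots,h_n$ satisfies (2). It therefore satisfies (1) for every $q$ for which the right-hand side of (1) is defined.*

*Proof.* Fix a sample $S$. We show by induction on $k\ge0$ that $(2m+1)^k$ vectors cover $\mathcal F_K$ whenever $D(K)<(k+1)\epsilon^2/2$.

Let $\boldsymbol p$ maximize $E$ on $K$. The vector of values of $f_{\boldsymbol p}$ on $S$ covers $f_{\boldsymbol w}$ for every $\boldsymbol w\in K$ outside the $2m$ compact convex slices

$$
K_{j,s}=\big\{\boldsymbol w\in K:\ s\,\big(f_{\boldsymbol w}(\boldsymbol x_j)-f_{\boldsymbol p}(\boldsymbol x_j)\big)\ge\epsilon\big\},
\qquad 1\le j\le m,\quad s=\pm1 .
$$

Since $|h_i|\le1$, every $\boldsymbol w$ in a slice has $\|\boldsymbol w-\boldsymbol p\|_1\ge\epsilon$, and hence $E(\boldsymbol w)\le E(\boldsymbol p)-\epsilon^2/2$ by Lemma 1. Each nonempty slice therefore satisfies

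$$
0\le D(K_{j,s})\le D(K)-\epsilon^2/2<k\epsilon^2/2 .
$$

If $k=0$, all slices must be empty, and one vector suffices. If $k\ge1$, the induction hypothesis applies to the nonempty slices, and $1+2m(2m+1)^{k-1}\le(2m+1)^k$ vectors suffice. This proves (3).

Taking $K=\Delta_n$, for which $D(K)=\ln n$, gives (2). Finally, (2) implies (1), because $2\ln n\le36(1+\ln n)$ and the ceiling in (1) is at least $2$. □

The proof of the main theorem is now complete. As in [10], a generalization bound follows from a lemma of Bartlett. Let $err_S^\theta(f)$ be the fraction of labeled examples $(\boldsymbol x,y)$ in $S$ with $yf(\boldsymbol x)\le\theta$.

**Corollary 1.** *Fix the pool, $\theta>0$ and $0<\delta<1/2$. With probability at least $1-\delta$ over an i.i.d. sample $S$ of $m$ labeled examples, every vote $f$ satisfies*

$$
P[\mathtt{sign}\,f(\boldsymbol x)\ne y]\le err_S^\theta(f)+\sqrt{\frac2m\Big(\frac{8\ln n\,\ln(4m+1)}{\theta^2}+\ln\frac2\delta\Big)} .
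$$

*Proof.* By Lemma 4 of [2], with probability at least $1-\delta$, all members $f$ of a fixed class $\mathcal F$ of real functions satisfy

$$
P[\mathtt{sign}\,f(\boldsymbol x)\ne y]\le err_S^\theta(f)+\sqrt{\frac2m\Big(\ln\mathcal N_\infty(\mathcal F,\theta/2,2m)+\ln\frac2\delta\Big)} .
$$

Now apply (2) with radius $\theta/2$ and sample size $2m$. □

### 3.3 Remarks and Discussions

Compared with [10] and [18], the proof has no grid of thresholds, augmented feature vectors, $p$-norm link function or imported mistake bound. Compared with multiplicative weights, it has no update rule to design and no step size to tune.

The closest competitor in simplicity is the sampling proof, which is also short once Hoeffding's inequality is granted. That inequality contains its analytic work, so the two arguments should be compared in full. Each begins with a second-derivative estimate: Hoeffding's lemma there, and Lemma 1 here. The sampling proof then needs a random ensemble, the exponential Markov inequality, a factorization by independence, an optimization of the exponential parameter, a union bound and a count of sparse ensembles. Here these steps are replaced by one induction with no auxiliary parameter. The induction also gives more, since the exponent in (3) adapts to the entropy range of $K$.

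Diversity was not used in the proof. Indeed, the bound (2) for unconstrained votes is smaller than the right-hand side of (1) for every admissible $q$. Hence the dependence of (1) on $q$ does not by itself show that diversity reduces complexity. This observation does not affect the experimental results reported in [10].

## 4 Application to Ensemble Pruning

In pruning, an ensemble of $n$ classifiers is selected from a pool of $N\ge n$. Theorem 1 gives (1) in this setting too, with $n$ equal to the size of the selected ensemble, even for very large pools.

**Corollary 2.** *Let $\mathcal F$ consist of uniform votes of $n$-element subsets of a fixed pool of $N$ classifiers. Then*

$$
\log_2\mathcal N_\infty(\mathcal F,\epsilon,m)\le\frac{2\ln(N/n)}{\epsilon^2}\log_2(2m+1).
$$

*In particular, (1) holds whenever $N\le n(en)^{18}$.*

*Proof.* The weights of these votes lie in the compact convex set $K=\{\boldsymbol w\in\Delta_N:\max_i w_i\le1/n\}$. On this set $\ln n\le E\le\ln N$, so (3) gives the first claim. If $N\le n(en)^{18}$, then $2\ln(N/n)\le36(1+\ln n)$, which gives the second. □

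Some restriction on the pool is necessary. If each $f\in\mathcal F$ may use arbitrary classifiers of its own, as a literal reading of [10] would allow, then (1) is false.

**Proposition 1.** *Let $\mathcal X$ be infinite. There is a space $\mathcal F$ of uniform votes of $n=3$ classifiers, with diversity $q=4/3$ on every sample, that violates (1) at $\epsilon=1/4$ and $m=2^{15}$.*

*Proof.* For each nonconstant $g:\mathcal X\to\{-1,+1\}$, take the ensemble consisting of $g$ and the two constant classifiers. Its vote is $g/3$. If $\bar g$ is the mean of $g$ on a sample, the three pairwise products have means $\bar g$, $-\bar g$ and $-1$. The diversity is therefore $4/3$.

On $m$ distinct points, these votes realize all $2^m$ vectors in $\{-1/3,1/3\}^m$. Any two of them differ by $2/3>2\epsilon$ in some coordinate. So the left-hand side of (1) is at least $m=32768$, whereas the right-hand side is

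$$
576(1+\ln3)\log_2(16m+1)<576\cdot2.1\cdot20<25000 . \qquad\square
$$

## 5 Conclusion and Future Work

For a fixed pool, the covering bound of Li, Yu and Zhou follows from the strong concavity of entropy and an induction over convex slices. The argument improves the constant, holds for arbitrary voting weights, and replaces $\ln N$ by $\ln(N/n)$ when $n$ classifiers are selected from $N$. A natural next question is which conditions on the pool make a diversity constraint shrink the entropy range of the admissible weights. Under such conditions, (3) would give a bound that improves with diversity.
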